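# The limit of seeded non-collider propagation on random DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery orients edges by applying small rules until nothing changes. Lyu et al. argue that non-collider evidence is more reliable than collider evidence, and prove that their Seeded Propagation Rules (SPR) are sound. We ask how much better any sound rules could do when the skeleton and seeds are correct and the only other trusted evidence is a set of certified non-colliders.

Take an Erdős–Rényi DAG on $n$ vertices with mean degree $\log n\ll d=n^{o(1)}$. Independently, seed each edge with probability $\sim\kappa\log n/d$, where $\kappa>0$, and certify each unshielded non-collider with probability $q$, where $dq\to\lambda<\infty$ and $d^2q\gg\log n$. We prove that the non-collider rules of SPR orient a limiting fraction
$$1-\min\{1,\ \lambda^{-1}\log(1+\lambda/\kappa)\}^2$$
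of the edges. No sound propagation that examines $n^{o(1)}$ vertices per step achieves a larger fraction. Yet the same evidence implies almost every orientation. For arbitrary DAGs with $f$ undecided triples, we show that $\Theta(f)$ vertices per step suffice for completeness and are sometimes necessary.

## 1 Introduction

The PC algorithm finds a skeleton, orients the unshielded colliders, and propagates directions. When every unshielded triple is labelled correctly, four rules on at most four vertices find every implied direction, even with background knowledge [2].

Lyu, Turcan, Zhang and Wilder [1] question the reliance on colliders. In a stylized model of noisy tests, they show that false colliders are much more likely than false non-colliders (their Theorem 5.5). Their method therefore starts from externally supplied seed directions and uses non-collider evidence first. They prove that its rule set, SPR, is sound under oracle assumptions (their Theorem 5.1).

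This leaves a quantitative question. If some non-colliders are certified and the remaining triples are not trusted, Meek's completeness theorem no longer applies. SPR might then be improved by extra rules, by look-ahead, or by storing disjunctions. We determine how much all such additions can gain in a random model.

We prove three results, each for a correct skeleton and correct evidence.

1. **No small rules improve on SPR.** In the random model of the abstract, we compute the limiting fraction of edges that SPR orients. We prove a matching bound for every sound propagation with $n^{o(1)}$ vertices per step, however long it runs (Theorem 5.3).
2. **Propagation can miss almost everything.** In the same model, almost all orientations are implied, and a known global algorithm finds them. For explicit parameters, steps on $n^{0.07}$ vertices find almost none (Theorem 5.4 and Corollary 5.5).
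3. **The worst-case rule size is linear.** With $f$ undecided triples, $3f+7$ vertices per step suffice. On some DAGs of maximum degree four, all but $f$ edges are implied, but orienting even one requires $\Omega(f)$ vertices per step (Theorem 5.6).

## 2 Related Work

**Orientation rules.** Meek [2] proved completeness for fully labelled patterns. Conservative PC [3] and its recent variant [4] allow ambiguous triples. Extension of fully labelled patterns to DAGs is studied in [5], whose block structure underlies our Lemma D.1. With latent variables, complete orientation under background knowledge is NP-hard [6]. Our problem is solvable in polynomial time, and our lower bounds are unconditional limits on propagation.

**Ordering constraints.** A non-collider is an AND/OR precedence constraint. Möhring, Skutella and Stork [7] gave efficient algorithms for these, and the peeling procedure in Section 4 is theirs in different notation. The closest earlier lower bound is due to Bodirsky and Kára [8], who showed that Datalog and local consistency cannot decide such constraints in the worst case. We obtain an average-case bound at polynomial width and the exact fraction that propagation can derive. Recent work on random ordering constraints [9] concerns refutation, whereas our instances are always satisfiable.

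**Width lower bounds.** Lemma B.2 adapts the argument of Ben-Sasson and Wigderson [10] that a long inference must pass through one of intermediate size. The example in Theorem 5.6 is a causal version of the graph ordering principle on expanders [11, 12]. The main new ingredient is a count of inferences precise enough to give the sharp constant (Lemma B.3).

**Random DAGs.** Reachability in a random DAG has a transition at edge probability $\log n/n$ [13]. This describes seeds combined with acyclicity alone. Our formula also accounts for their interaction with non-colliders.

## 3 Preliminaries

**Notation.** The true DAG $G$ has vertex set $V=\{1,\dots,n\}$, numbered in a topological order that algorithms do not see. A triple $a-z-b$ is *unshielded* if $a$ and $b$ are nonadjacent. Logarithms are natural, and "whp" means with probability tending to one.

**Evidence.** An *instance* consists of the skeleton of $G$ and two kinds of evidence:

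- *seeds*, which are edges given with their true directions;
- *certified triples*, which are unshielded triples known to be non-colliders.

A trusted collider can be entered as two seeds. An edge is *implied* if it has the same direction in every acyclic orientation that respects the evidence.

**Clauses.** A *clause* $(z,S)$, with $z\notin S$, says that $z$ precedes some member of $S$. The *constraints* of an instance are the clauses $(u,\{v\})$ for seeds $u\to v$ and $(z,\{a,b\})$ for certified triples $a-z-b$. An acyclic orientation respects the evidence exactly when its topological orders satisfy the constraints. Since the evidence is correct, every constraint $(z,A)$ has a member of $A$ larger than $z$.

**Every instance can arise from a distribution.** Take independent Gaussian blocks: a correlated pair for each edge, and a Markov chain with nonzero correlations for each certified triple. Let each variable be the vector of its coordinates in these blocks. Adjacent variables are never conditionally independent. Nonadjacent $a,b$ are separated exactly by the sets containing the middle vertex of every certified triple $a-z-b$. Thus even perfect tests can give minimal separators that make every uncertified triple look like a collider.

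## 4 Methods

We compare three ways of using the evidence.

**SPR.** Starting from the seeds, apply these rules until nothing changes.

1. *Path rule.* Orient $u-v$ as $u\to v$ if an oriented path leads from $u$ to $v$.
2. *Non-collider rule.* If $a\to z$ is oriented and $a-z-b$ is certified, orient $z\to b$.
3. *Certified Meek rules.* Apply any Meek rule whose required non-colliders are certified.

This is the propagation stage of [1] with its collider inferences switched off. Throughout, "SPR" means this procedure.

**Propagation of width $k$.** A *fact* on a set of vertices is any property of their relative order. A step chooses a window $K\subseteq V$ with $|K|\le k$ and records a fact on a subset of $K$. The fact must hold in every order of $K$ that satisfies the constraints inside $K$ and the facts already recorded on subsets of $K$. An edge $u\to v$ is *$k$-derivable* if some sequence of steps records "$u$ precedes $v$".

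There is no limit on the number of steps or on the computation within a step. Windows need not be connected. SPR has width at most four, because the path rule is repeated transitivity. Assuming a direction and propagating to a contradiction adds two to the width, since each fact can be made conditional on the assumption.

**Peeling [7].** For a vertex $v$, start with $U=V\setminus\{v\}$. Repeatedly delete from $U$ a vertex $z$ that has no constraint $(z,A)$ with $A\subseteq U\cup\{v\}$. Orient $u\to v$ for each surviving neighbour $u$. Running this for every $v$ takes polynomial time and finds exactly the implied edges (Lemma B.1).

## 5 Theoretical Analysis

We first determine what propagation achieves on random instances. We then compare this with what the evidence implies, and finally consider arbitrary instances.

### 5.1 SPR attains the limit of propagation

**Assumption 5.1 (Random evidence).** Each pair $u<v$ is an edge $u\to v$ with probability $p=d/n$. Each edge is a seed with probability $s$. Each unshielded non-collider is certified with probability $q$. All choices are independent.

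**Assumption 5.2 (Scaling).** As $n\to\infty$,
$$d=n^{o(1)},\qquad \frac d{\log n}\to\infty,\qquad \frac{ds}{\log n}\to\kappa\in(0,\infty),\qquad dq\to\lambda\in[0,\infty),\qquad \frac{d^2q}{\log n}\to\infty .$$

Define
$$\theta(x)=\int_0^x\kappa e^{\lambda y}\,dy,\qquad x_*=\min\{1,\theta^{-1}(1)\}=\min\Big\{1,\frac{\log(1+\lambda/\kappa)}{\lambda}\Big\}.$$
At $\lambda=0$, the last quotient means $1/\kappa$.

**Theorem 5.3.** Under Assumptions 5.1 and 5.2, the following limits hold in probability.

(i) The fraction of edges oriented by SPR tends to $1-x_*^2$.

(ii) If $4\le k=n^{o(1)}$, the fraction of $k$-derivable edges also tends to $1-x_*^2$.

(iii) If $0<\delta<(1-\theta(1))/2$, the fraction of $\lfloor n^\delta\rfloor$-derivable edges tends to zero.

Appendix B contains the proof. Informally, the non-collider rule multiplies the density of oriented edges leaving position $xn$ by $e^{\lambda x}$. An early vertex then reaches about $n^{\theta(x)}$ vertices by position $xn$. Once this number reaches $n$, the path rule and the non-collider rule reinforce each other and orient almost every edge with a later head. Before that position, there are too few small inferences of any shape.

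The table evaluates $1-x_*^2$.

| | $\lambda=0$ | $\lambda=1$ | $\lambda=3$ | $\lambda=10$ |
|---|---|---|---|---|
| $\kappa=1/2$ | 0 | 0 | 0.58 | 0.91 |
| $\kappa=1$ | 0 | 0.52 | 0.79 | 0.94 |
| $\kappa=2$ | 0.75 | 0.84 | 0.91 | 0.97 |

Since $x_*\to0$ as $\lambda\to\infty$, monotonicity shows that SPR orients almost every edge if instead $dq\to\infty$.

### 5.2 The evidence implies almost every orientation

**Theorem 5.4.** Under Assumptions 5.1 and 5.2, the fraction of implied edges tends to one in probability. This remains true if all seeds are discarded.

Appendix C contains the proof.

**Corollary 5.5.** In Assumption 5.1, take $d=\log^3n$, $s=\log n/(2d)$ and $q=1/d$. Whp, peeling orients a $1-o(1)$ fraction of the edges, while propagation of width $n^{0.07}$ orients an $o(1)$ fraction.

*Proof.* Here $\theta(1)=(e-1)/2<0.86$. Apply Theorems 5.3(iii) and 5.4. ∎

### 5.3 The width needed for completeness

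Call an unshielded triple *undecided* if it is not certified and its edges are not both seeds pointing to the middle vertex.

**Theorem 5.6.**

(i) In any instance with at most $f$ undecided triples, every implied edge is $(3f+7)$-derivable.

(ii) There are constants $c,f_0>0$ such that, for all $n\ge f\ge f_0$, some instance on $n$ vertices has the following properties. It has maximum degree four and at most $f$ undecided triples. All but at most $f$ of its edges are implied. No edge is $\lfloor cf\rfloor$-derivable.

Appendix D contains the proof.

## A Limitations

We assume that the skeleton, seeds and certified triples are correct. Assumption 5.1 idealizes the asymmetry found in [1] and is not derived from their test model. The random results are asymptotic, require growing degree, and concern sparse certification.

The lower bounds apply to deductions. They do not restrict procedures that guess, including the optional least-conflict and voting stages of [1]. We do not claim that the exponent in Theorem 5.3(iii) is optimal.

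## B Proofs for 5.1

Generate the instance from independent coins. Each pair has an edge coin and a seed coin. Each potential triple $a-z-b$ with $z<\max(a,b)$ has a certification coin, which counts only if the triple is present and unshielded.

By Chernoff bounds, whp there are $(1+o(1))nd/2$ edges and all degrees are at most $2d$. Since $n^5p^6\to0$, whp no two vertices have three common neighbours.

### B.1 Witnesses and width

A *witness* for $(z,S)$ is a set $T\ni z$, disjoint from $S$, in which every $w\in T$ has a constraint $(w,A_w)$ with $A_w\subseteq T\cup S$. In any order satisfying the constraints, the last member of $T$ precedes a member of $S$. So a clause with a witness holds in all such orders.

**Lemma B.1 (Peeling; cf. [7]).** An edge $u\to v$ is implied if and only if $u$ survives peeling for $v$.

*Proof.* If $u$ survives, the survivors form a witness for $(u,\{v\})$. Otherwise, list the survivors and $v$ in their true order, followed by the deleted vertices in reverse order of deletion. This puts $v$ before $u$.

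Each constraint of a deleted vertex has a member deleted earlier, so it holds. Any other constraint either has a deleted member or is satisfied by the true order. ∎

For the next lemma, fix $C\subseteq V$ and define the *size* of $T$ as $|T\cap C|$. We take $C=V$ except in Appendix D.

**Lemma B.2 (A gap in witness sizes stops propagation).** Let $W$ be an initial segment of $V$, and let $t\ge1$. Suppose every clause on at most $k$ vertices of $W$ that has a witness in $W$ of size at most $2t$ also has one in $W$ of size at most $t$. Then every $k$-derivable edge $u\to v$ inside $W$ has a witness in $W$ for $(u,\{v\})$ of size at most $t$.

*Proof.* Call a clause on at most $k$ vertices of $W$ *short* if it has a witness in $W$ of size at most $t$. Call an order of $K$, where $|K|\le k$, *safe* if:

- $K\cap W$ comes first;
- $K\setminus W$ follows in its true order;
- every short clause inside $K$ holds.

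Restrictions of safe orders are safe. A safe order also satisfies each constraint $(w,A)$ inside $K$. If the constraint lies in $W$, it is short. If $w\in W$ and $A\not\subseteq W$, the first condition applies. If $w\notin W$, then $A$ has a member larger than $w$, and the second condition applies.

We claim that a safe order of $K$, with $|K|<k$, extends safely to any further vertex $w$. This is immediate for $w\notin W$.

For $w\in W$, consider the short clauses $(w,S)$ with $S\subseteq K$. If there are none, put $w$ last among the vertices of $W$, which is safe. Otherwise choose the clause $(w,S_0)$ for which the last member of $S_0$ comes earliest. Insert $w$ immediately before that member. All short clauses $(w,S)$ now hold.

It remains to check a short clause $(z,S_1)$ with $w\in S_1$ and $z$ after $w$. In this case no member of $S_0$ comes after $z$. Let $T_0,T_1$ be witnesses of size at most $t$ for the two clauses, and put
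$$S_2=(S_0\cup S_1)\setminus\{w,z\}.$$
Then $(T_0\cup T_1)\setminus S_2$ is a witness for $(z,S_2)$ of size at most $2t$. By hypothesis this clause is short. It lies inside $K$, so some member of $S_2$ comes after $z$. That member belongs to $S_1$, which proves the claim.

By induction, every recorded fact holds in all safe orders of its vertices: extend such an order safely to the window of the step. Finally, if $(u,\{v\})$ is not short, the order with $v$ before $u$ is safe, so $u\to v$ is not derivable. ∎

### B.2 Counting witnesses

**Lemma B.3 (Small witnesses are rare).** Fix $x\in(0,1]$ and $\delta>0$ with $\theta(x)<1-2\delta$. Put $W=[1,xn]$, $k=\lfloor n^\delta\rfloor$ and $t=\lceil k\log^2n\rceil$. Whp:

(a) the hypothesis of Lemma B.2 holds;

(b) only $o(nd)$ edges $u\to v$ inside $W$ have a witness in $W$ for $(u,\{v\})$ of size at most $t$.

*Proof.* **Patterns.** A *pattern* consists of disjoint sets $T,S\subseteq W$, a root $z\in T$, and, for each $w\in T$:

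- a set $A_w\subseteq(T\cup S)\setminus\{w\}$ with one or two elements;
- a member $\phi(w)\in A_w$ with $\phi(w)>w$.

We require all of $T$ to be reachable from $z$ by steps from $w$ into $A_w$. If $|A_w|=2$, write $\psi(w)$ for the other member. A pattern *occurs* if every $(w,A_w)$ is a constraint. Any witness yields an occurring pattern after unreachable vertices are discarded. We consider only patterns with $|T|\le2t$ and $|S|<k$, and put $N=2t+k$.

Call $\{w,\phi(w)\}$ the *forward pair* of $w$. These pairs are distinct, because $w$ is the smaller end.

**Exploration.** We trace a pattern by a sequence of walks. Initially only $S$ is *found*. The *run* from $y$ consists of $y,\phi(y),\phi^2(y),\dots$, stopping just before the first found vertex. That vertex is the *end* of the run. A run may be empty, and its vertices become found.

The first walk is the run from $z$ followed by its end. Then repeatedly process the smallest unprocessed run vertex $w$ with $|A_w|=2$.

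If $\{w,\psi(w)\}$ has already been traversed by a walk, do nothing. Otherwise put $y_0=w$. Set $y_{i+1}=\psi(y_i)$ and mark it found, for as long as
$$|A_{y_i}|=2,\qquad \psi(y_i)\text{ is not found},\qquad \phi(\psi(y_i))=y_i .$$
This produces a decreasing sequence $y_0>\dots>y_r$. There are two outcomes.

- If $|A_{y_r}|=1$, the walk stops. Call $y_1,\dots,y_r$ the *tail* of $w$. Here $r\ge1$.
- Otherwise the walk continues with the run from $\psi(y_r)$ and its end. Call this walk an *ear*, with *start* $w$, *chain* $y_1,\dots,y_r$ and *crossing pair* $\{y_r,\psi(y_r)\}$.

Except during a run, every found $y\in T$ has $\phi(y)$ found and its forward pair traversed. At termination the found set is closed under $\phi$ and $\psi$, so it contains $T$.

A crossing pair has not been traversed before. For $r=0$ this was checked, and for $r\ge1$ the only traversed pair at $y_r$ is its forward pair.

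A crossing pair is also not a forward pair. Otherwise $\phi(\psi(y_r))=y_r$, so the sequence stopped because $\psi(y_r)$ was found. Its forward pair would then already have been traversed.

Thus a pattern with $j$ ears requires at least $|T|+j$ distinct edges. Its probability of occurring is at most
$$p^j\prod_{w:\,|A_w|=1}ps\prod_{w:\,|A_w|=2}pq. \tag{1}$$

**Encoding.** Suppose nothing was done when $w$ was processed. At that time $w$ appeared on walks only within its own run or as the end of an ear. Its successor on its own walk is $\phi(w)\ne\psi(w)$. So $\psi(w)$ immediately precedes $w$, either on its own walk or on an ear ending at $w$. In the second case, *flag* one such ear.

Give each run vertex $w$ one of four labels:

- *seed*, if $|A_w|=1$;
- *tail*, together with the vertex set of its tail;
- *back*, if $\psi(w)$ is its predecessor on its own walk;
- *other*, if it starts an ear or ends a flagged ear.

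Record $S$, the labelled vertex set of the first run, and its end. For each ear in order, record its start, chain set, labelled run set, end and flag. Runs increase, while chains and tails decrease, so the sets determine the walks. The walks, labels and flags determine $\phi$ and $\psi$. The record therefore determines the pattern.

**Summation.** Choose $\varepsilon>0$ with $\hat\theta:=\theta((1+\varepsilon)x)<1-2\delta$, and put $\hat p=(1+\varepsilon)p$. Define the *weight* of a pattern as (1) multiplied by $(1+\varepsilon)^{|T|}$.

Summed over its labels and tails, a run vertex $w$ contributes at most
$$\hat p\Big(s+2q+s\sum_{r\ge1}\binom{w-1}{r}(\hat pq)^r\Big)\le g_w:=\hat p\,\big(se^{\hat pqw}+2q\big).$$
Uniformly in $w$ we have $g_w=o(p)$, since $s,q\to0$. A Riemann sum gives $\sum_{w\in W}g_w=(\hat\theta+o(1))\log n$. All labelled run sets together therefore contribute at most
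$$\Gamma:=\prod_{w\in W}(1+g_w)\le n^{\hat\theta+o(1)}.$$
All chain sets together contribute at most $(1+\hat pq)^n=O(1)$.

The recorded sets determine $T\cup S$. Once they are chosen, each start and end has at most $N$ possibilities. Each ear thus contributes a factor of at most
$$\eta=O(N^2p\,\Gamma)\le n^{2\delta-1+\hat\theta+o(1)}=o(1).$$
Summing over the number of ears costs a factor $\sum_j\eta^j\le2$.

For (a), the total weight of all patterns is at most $2n^kN\Gamma$. The probability that a pattern with $t<|T|\le2t$ occurs is therefore at most
$$2n^kN\Gamma(1+\varepsilon)^{-t}=o(1).$$
Outside this event, discarding unreachable vertices reduces every relevant witness to size at most $t$.

For (b), fix $u<v$ and consider patterns with $z=u$ and $S=\{v\}$. If $v\in A_u$, we may choose $\phi(u)=v$. The first run is then $u$ alone, and these patterns have total weight at most $2g_u$.

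The patterns with $v\notin A_u$ have total weight at most $2g_u\Gamma$, and (1) does not use the edge coin of $uv$ for them. So the probability that $uv$ is an edge with such a witness is at most
$$2g_u+2p\,g_u\Gamma=o(p).$$
Sum over pairs and apply Markov's inequality. ∎

### B.3 What SPR orients

**Lemma B.4 (Reachability; standard, cf. [13]).** Let $I\subseteq V$, and let its pairs be *active* independently, each with probability at least $\rho$. For fixed $a\in I$, the expected number of later vertices of $I$ not reachable from $a$ by an increasing active path is at most $(1+\log n)/\rho$. The same holds with the order reversed.

*Proof.* Scan upward from $a$. While exactly $i$ vertices have been reached, each new vertex is missed with probability at most $e^{-i\rho}$. The expected number of misses in this phase is at most $1/(e^{i\rho}-1)\le1/(i\rho)$. Sum over $i\le n$. ∎

For fixed $\varepsilon>0$, we apply this with
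$$\rho=p\big(1-(1-q)^{\varepsilon d/3}\big). \tag{2}$$
Then $n\rho=\Omega(\min\{d,d^2q\})\gg\log n$, so whp only $o(n)$ vertices are missed.

**Lemma B.5 (Edges beyond the threshold).** Fix $\varepsilon>0$ with $x_*+4\varepsilon<1$. Suppose $v\ge(x_*+4\varepsilon)n$ and $u\le v-2\varepsilon n$. Conditional on $uv$ being an edge, SPR orients it with probability $1-o(1)$, uniformly in $u,v$.

*Proof.* Any orientation that SPR makes in an induced subinstance is also made in the full instance. Delete $u$ and $v$ until the last paragraph of the proof. Deleting two vertices does not affect the estimates. Put $b=\lfloor(x_*+2\varepsilon)n\rfloor$.

**Step 1: the non-collider rule amplifies the seeds.** Define
$$\xi_w=\max\{w/n-\varepsilon,0\},\qquad m_w=\lfloor\theta(\xi_w)\log n\rfloor,\qquad \pi_w=p\big(1-(1-s)(1-q)^{m_w}\big).$$
Since $s\to0$, $qm_w\to0$ and $\theta'=\kappa+\lambda\theta$, we have uniformly
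$$\pi_w=(\theta'(\xi_w)+o(1))\frac{\log n}n=\Theta\Big(\frac{\log n}n\Big). \tag{3}$$

Reveal vertices in increasing order. The history $H_w$ consists of all coins on vertices before $w$. Call $y$ *regular* if SPR on $[1,y]$ orients at least $m_y$ edges into $y$. Fix $m_y$ such parents of each regular vertex.

A regular $y<w$ *feeds* $w$ if $yw$ is an edge and at least one of the following coins succeeds: the seed coin of $yw$, or the certification coin of $y'-y-w$ for a fixed parent $y'$. Given $H_w$, these events are independent and have probabilities $\pi_y$.

Call $w$ *clean* if no two of its parents are adjacent. If $w$ is clean, SPR orients every edge that feeds it.

Call $H_w$ *healthy* if its degrees are at most $2d$ and it has at most $n/\log n$ irregular vertices. Given a healthy history, $w$ is unclean with probability at most
$$ndp^2+2dp=n^{-1+o(1)}. \tag{4}$$
This bound still holds if one edge into $w$ is forced and the others are independent with probabilities at most $p$.

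Vertices $w\le\varepsilon n$ are regular. For $w>\varepsilon n$ and healthy $H_w$, equation (3) shows that the expected number of feeders is at least
$$\sum_{y<w}\pi_y-O(1)=(\varepsilon\kappa+\theta(\xi_w)+o(1))\log n .$$
By a Chernoff bound, there are fewer than $m_w$ feeders with probability at most $n^{-\gamma}$, for a constant $\gamma\in(0,1)$.

So the expected number of vertices that are irregular despite a healthy history is $O(n^{1-\gamma})$. A first unhealthy history requires either a degree above $2d$ or more than $n/\log n$ such vertices. Hence whp all histories are healthy.

**Step 2: early vertices acquire many descendants.** Fix $a\le\varepsilon n$ and start with $D_a=\{a\}$. A later vertex $w\le b$ joins $D_a$ if it is clean, regular, and fed by a member of $D_a$. Let $J_w$ indicate this event, and put
$$P_w=\Pr(J_w=1\mid H_w),\qquad \mu_w=\sum_{y\in D_a,\ y<w}\pi_y .$$

Given healthy $H_w$, some member of $D_a$ feeds $w$ with probability at least $1-e^{-\mu_w}$. Condition on this event. By Harris's inequality, there are fewer than $m_w$ feeders with probability at most $n^{-\gamma}$. Conditioning further on the least feeder in $D_a$ and using (4), $w$ is unclean with probability $o(1)$. Therefore
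$$\frac1{P_w}\le\frac{1+o(1)}{1-e^{-\mu_w}}\le(1+o(1))\Big(1+\frac1{\mu_w}\Big). \tag{5}$$

Put $M=\sqrt{\log n}$. Let $\tau$ be the first $w>a$ for which $H_w$ is unhealthy, $\mu_w\ge M$, or $w=b+1$. The sums in this step range over $a<w<\tau$.

If $w$ is the $i$th vertex to join, then $\pi_w/\mu_w=O(1/i)$ by (3). Use (5) and the inequality $y\le\log(1+y)+y^2$ with $y=\pi_w/\mu_w$. The logarithms telescope, giving
$$\sum\frac{\pi_wJ_w}{P_w}\le(1+o(1))\Big(M+\log\frac{M+1}{\pi_a}+O(1)\Big)\le(1+o(1))\log n .$$
The martingale sum $Z=\sum\pi_w(J_w/P_w-1)$ satisfies
$$\mathbb EZ^2\le\mathbb E\sum\frac{\pi_w^2J_w}{P_w^2}=O\Big(\sum_{i\le n}\Big(\frac{\log n}n+\frac1i\Big)^2\Big)=O(1).$$
Thus whp $\sum\pi_w\le(1+o(1))\log n$.

If $\tau=b+1$, however, (3) makes this sum at least $(\theta(x_*+\varepsilon)+o(1))\log n$, and $\theta(x_*+\varepsilon)>1$. So whp the process stops because $\mu_\tau\ge M$.

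Call $a$ *successful* if $\sum_{y\in D_a}\pi_y\ge M$. By Markov's inequality, whp at least three quarters of the vertices $a\le\varepsilon n$ are successful.

**Step 3: the path rule orients many incoming edges.** Condition on a healthy $H_{b+1}$ with this property. Call $w>b$ *rich* if SPR on $[1,b]\cup\{w\}$ orients at least $\varepsilon d/2$ edges into $w$. We work in that subinstance.

Whp $w$ has at least $2\varepsilon d/3$ successful parents. Conditional on a successful $a$ being a parent, with probability $1-o(1)$ the vertex $w$ is clean and is fed by a member of $D_a\setminus\{a\}$. The path rule then orients $a\to w$.

The expected number of unoriented edges from successful parents is therefore $o(d)$. So $w$ is rich with probability $1-o(1)$.

**Step 4: rich vertices connect $u$ to $v$.** Let $I=(v-2\varepsilon n,v)$. For each $w\in I$, reveal the coins on $[1,b]\cup\{w\}$. Whp all but $o(n)$ vertices of $I$ are rich, and no two have three common parents in $[1,b]$.

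For rich $w<w'$, at least $\varepsilon d/3$ of the oriented parents $y\le b$ of $w$ are nonadjacent to $w'$. Call $ww'$ active if it is an edge and one of these triples $y-w-w'$ is certified. SPR orients every active pair. Different pairs use disjoint, unrevealed coins, so Lemma B.4 applies with (2).

Now restore $u$ and $v$. Since $nps\to\infty$, whp $u$ has a seed edge to a rich vertex $w$ in the first half of $I$. Whp $w$ reaches all but $o(n)$ later rich vertices of $I$, and one of those has a seed edge to $v$. The resulting oriented path was found without using the coin of $uv$. If $uv$ is an edge, the path rule orients it. ∎

**Proof of Theorem 5.3.** If $x_*<1$, the pairs in Lemma B.5 form a fraction $1-x_*^2-O(\varepsilon)$ of all pairs. By Markov's inequality, SPR whp misses only $o(nd)$ edges among them. Letting $\varepsilon\to0$ gives the lower bound $1-x_*^2-o(1)$. This bound is trivial if $x_*=1$.

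Conversely, fix $0<x<x_*$ and choose $\delta>0$ with $\theta(x)<1-2\delta$. By Lemmas B.2 and B.3, whp only $o(nd)$ edges inside $[1,xn]$ are $\lfloor n^\delta\rfloor$-derivable. The other edges form a fraction $1-x^2+o(1)$. Letting $x\uparrow x_*$ proves (i) and (ii), because SPR has width at most four. Taking $x=1$ in the two lemmas proves (iii). ∎

## C Proofs for 5.2

**Proof of Theorem 5.4.** Fix $\varepsilon>0$ and $v\ge2\varepsilon n$. Put $B=[1,v-\varepsilon n]$ and $I=(v-\varepsilon n,v]$. We construct one witness containing all of $B$, without using seeds.

Reveal the set $F$ of edges between $B$ and $I$. Call it *good* if every vertex of $I$ has at least $\varepsilon d/2$ parents in $B$, and no two have three in common. This holds whp.

Call a pair $w<w'$ in $I$ active if it is an edge and $y-w-w'$ is certified for some $y\in B$. Given a good $F$, pairs are active independently with probabilities at least the value $\rho$ in (2). Discard active pairs independently so that each pair is retained with probability exactly $\rho$.

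Let $R$ consist of $v$ and all vertices joined to it by an increasing path of retained pairs. The conditional law of $R$ is the same for every good $F$. By Lemma B.4, whp $|R|\ge\varepsilon n/2$.

For a fixed subset of $I$ of at least this size, the probability that some $z\in B$ has fewer than $\varepsilon d/4$ children in it is at most $ne^{-\Omega(d)}=o(1)$. Averaging over the law of $R$ shows that whp every $z\in B$ has at least $\varepsilon d/4$ children in $R$.

Whp no two vertices have three common neighbours. Each $z\in B$ then has $\Omega(d^2)$ nonadjacent pairs of children in $R$. The certification coins of triples centred in $B$ are independent of the graph and of $R$. So, except with probability $ne^{-\Omega(d^2q)}=o(1)$, every $z\in B$ has a certified triple with both ends in $R$.

Each vertex of $R\setminus\{v\}$ has a certified triple with one end in $B$ and the other in $R$. Hence $(B\cup R)\setminus\{v\}$ is a witness for $(u,\{v\})$ for every $u\in B$.

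By Markov's inequality, whp this construction succeeds for all but $o(n)$ choices of $v$. The exceptions meet $o(nd)$ edges. Edges with $v<2\varepsilon n$ or $v-u<\varepsilon n$ form a fraction $O(\varepsilon)$. Let $\varepsilon\to0$. ∎

## D Proofs for 5.3

We use the following case of Meek's theorem [2]. Suppose some directions on a chordal graph extend to an acyclic orientation without unshielded colliders. Then closure under Meek's four rules gives exactly the directions common to all such extensions. Every chordal graph has an orientation of this kind.

**Lemma D.1 (Fully decided systems).** Consider arbitrary seed and non-collider constraints on a graph, with no undecided triple. If no contradiction is derivable in width five, some order satisfies all the constraints.

*Proof.* Direct every 5-derivable edge. Transitivity excludes directed cycles. Call the connected components of the undirected edges *blocks*, counting single vertices as components.

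If $a\to b$ and $b-c$ is undirected, then $a$ and $c$ are adjacent. Otherwise the decided triple $a-b-c$ would direct $bc$. Transitivity also excludes $c\to a$. So if $a$ is outside the block of $b$, then $a\to c$, and by connectivity $a$ points to the whole block. The blocks can therefore be ordered so that all edges between them go forward.

Every unshielded triple inside a block is certified. Otherwise it is a collider $a\to b\leftarrow c$. If $b-e$ is undirected, then $e$ is adjacent to both $a$ and $c$. Certification of $a-e-c$ would give $e\to b$, so $a\to e\leftarrow c$. Repeating this along an undirected path from $b$ to $a$ directs the last edge of that path, a contradiction.

The skeleton of each block is chordal. Suppose $c_1,\dots,c_m$ is a chordless cycle with $m\ge4$. In windows of five vertices, derive successively
$$\text{"if $c_1$ precedes $c_2$, then $c_1,c_i,c_{i+1}$ occur in that order"}$$
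for $i=2,\dots,m-1$. The triple at $c_m$ then shows that $c_2$ precedes $c_1$. By symmetry the reverse is also derivable, a contradiction.

Within a block, add its directed edges one at a time to its skeleton. Meek's closure of the edges added so far contains only 5-derivable directions, so it does not contain the reverse of the next edge. By Meek's theorem and induction, all these edges extend to an acyclic orientation without unshielded colliders.

Concatenate topological orders of the blocks. This respects all directed edges and all certified triples inside blocks. Any other certified triple has a directed edge, and hence an edge directed away from its middle vertex. ∎

**Proof of Theorem 5.6(i).** Let $u\to v$ be implied. Let $K_0$ consist of $u$, $v$ and the vertices of the undecided triples, so $|K_0|\le3f+2$.

Take an order $\sigma$ of $K_0$ with $v$ before $u$. Add the seed $v\to u$, and decide every undecided triple according to $\sigma$. The resulting system is unsatisfiable. By Lemma D.1 it yields a contradiction in width five.

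Add $K_0$ to every window, and make every fact conditional on $K_0$ having order $\sigma$. This is a derivation in the original instance that excludes $\sigma$ in width $3f+7$. Excluding every such $\sigma$ derives $u\to v$. ∎

**Proof of Theorem 5.6(ii).** For some $c_0>0$ and all large $m$, there is a simple, 2-connected, 4-regular graph $X$ on $m$ vertices in which every set $F$ with $|F|\le m/2$ has at least $c_0|F|$ boundary edges. Random 4-regular graphs have these properties whp [14, 15]. Take $m=\lfloor(f-3)/8\rfloor$.

**Construction.** Replace each vertex of $X$ by a 4-cycle, attaching one of its four edges to each vertex of the cycle. This gives a cubic, triangle-free graph on a set $C$ of $4m$ vertices.

Each $z\in C$ has two *pointers*: one to its successor on its cycle, and one across its edge of $X$. Each vertex receives two pointers, and the pointer digraph is strongly connected.

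Fix $v\in C$ and a vertex $u$ pointing to it. Attach a path $v,h_1,\dots,h_L$, where $L=n-4m$. Order $C$ by decreasing pointer distance to $v$, and then list $h_1,\dots,h_L$. Orient the graph by this order.

For each $z\in C\setminus\{v\}$, certify the triple formed by its two pointers. One of them leads closer to $v$, so this triple is a non-collider. Also certify all consecutive triples of $u,v,h_1,\dots,h_L$. There are no seeds.

The maximum degree is four, and there are $2(4m-1)+5\le f$ undecided triples. The set $C\setminus\{v\}$ is a witness for $(u,\{v\})$. So $u\to v$ and the whole attached path are implied. At most $6m\le f$ edges remain.

**The gap in witness sizes.** Apply Lemma B.2 with $W=V$, $t=m$ and size $|T\cap C|$. Let $T$ be a witness of size at most $2m$ for a clause $(z,S)$ on at most $k$ vertices.

Let $\ell$ count the pointers leaving $T\cap C$. Each starts at $v$ or ends in $S$, so $\ell\le2k$. Let $F$ be the set of cycles contained in $T$, and let $P$ count the cycles that $T$ meets only partly. Then $|F|\le m/2$ and $P\le\ell$. Expansion gives $c_0|F|\le\ell+4P$. Hence
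$$|T\cap C|\le4(|F|+P)\le(40/c_0+8)k .$$
This is at most $m$ when $k\le cf$ for a small enough constant $c$. So the hypothesis of Lemma B.2 holds.

**No edge has a small witness.** Let $T$ be a witness for $(a,\{b\})$, where $a\to b$ is an edge.

Suppose first that $b\in C$. Since $h_L$ has no constraint, backward induction shows that $T$ contains neither $v$ nor any $h_i$. So $T$ contains everything reachable from $a$ by pointers avoiding $b$.

If instead $b\notin C$, following the path constraints backward gives $u\in T$. Then $T$ contains everything reachable from $u$ by pointers avoiding $v$.

After one vertex is removed from $C$, every remaining vertex lies on an intact cycle or points to one. From there it reaches all $m-1$ intact cycles, because $X$ is 2-connected. In both cases, therefore, $|T\cap C|\ge4(m-1)>m$. By Lemma B.2, no edge is $k$-derivable. ∎
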